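# Power Laws in Distribution-Dependent Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning curve records how the expected error of an algorithm falls as it receives more examples from one fixed distribution. Measured curves often follow a power law $n^{-\alpha}$ with $\alpha<1$. The distribution-dependent theory of realizable classification contains no such rates: the optimal rate of every class is exponential, linear or arbitrarily slow (Bousquet, Hanneke, Moran, van Handel and Yehudayoff, 2021). However, the lower bounds of that theory, and of its refinement by the VCL dimension, hold only at infinitely many sample sizes.

We characterize the lower bounds that hold at *all* large sample sizes. They are governed by Littlestone trees with *lookahead* $f$, in which the first $f(t)$ points are fixed before the $t$-th label is chosen. For regularly growing $f$, a class that shatters such an infinite tree forces error $\Omega(1/f^{-1}(n))$ at every large $n$. Every other class has a learner whose error falls to $1/f^{-1}(n)^{1-o(1)}$ infinitely often. In particular, the power-law exponent of a class is the reciprocal of a combinatorial parameter. Every exponent in $(0,1]$ occurs, already for the translates of one function on the line.

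The same trees determine the value of unlabeled data. For every class with an exponent in $(0,1)$, polynomially many unlabeled examples raise the exponent to $1$. Exponents below $1/2$ are unchanged by label noise.

## 1 Introduction

Which shapes can a hypothesis class force on a learning curve? PAC bounds do not answer this question, because their hard distribution changes with the sample size. Antos and Lugosi (1998) therefore asked for *strong minimax* lower bounds, in which the distribution stays fixed. The resulting rates are classified by the following theorem.

**Theorem 1.1** (Bousquet et al., 2021, Theorems 1.6 and 1.9). *Let $|\mathcal H|\ge3$.*

- *If $\mathcal H$ shatters no infinite Littlestone tree, its optimal rate is $e^{-n}$.*
- *If it shatters an infinite Littlestone tree but no infinite strong VCL tree, its optimal rate is $1/n$.*
- *Otherwise, it requires arbitrarily slow rates.*

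Bousquet, Hanneke, Moran, Shafer and Tolstikhin (2022) refined the second case. They showed that the VCL dimension gives the coefficient of $1/n$ up to a constant factor, even when the learner knows the marginal distribution.

In all these lower bounds, one distribution makes the error large at *infinitely many* sample sizes. Those sizes may be very far apart, and the bounds say little about the curve between them. Such a bound is still well short of an observed scaling law, where the error stays near $n^{-\alpha}$ across all the sizes measured (Hestness et al., 2017; Kaplan et al., 2020).

> **Question 1.2 (Unavoidable learning curves).** Given $\mathcal H$, for which functions $R$ does every learner have a realizable distribution on which its expected loss is at least $R(n)$ for all sufficiently large $n$?

For the class of all functions on $\mathbb N$, every $R(n)\to0$ has this property (Devroye, Györfi and Lugosi, 1996, Theorem 7.2). One might expect the same of every class in the third case of Theorem 1.1. We show that this case instead splits into a continuum of rates, which includes all power laws slower than $1/n$. We also identify the combinatorial structure that determines the rate of each class.

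### 1.1 Main Results

1. **A characterization.** We introduce $f$-trees, which include Littlestone trees and both kinds of VCL trees as special cases. For regular $f$, they decide whether the rate $1/f^{-1}(n)$ is unavoidable, up to a factor $1\pm o(1)$ in the exponent (Theorem 3.1). Informally, lookahead $f$ means sample complexity $f(1/\varepsilon)$.

2. **The power-law exponent of every class.** Let $\lambda(\mathcal H)$ be the supremum of the $\beta$ for which $\mathcal H$ shatters an infinite $t^\beta$-tree. Then (Corollary 3.2)
$$\inf\{\alpha>0:\ n^{-\alpha}\text{ is unavoidable for }\mathcal H\}=1/\lambda(\mathcal H).$$

3. **Exact criteria for slower rates.** For example, $1/\log n$ is unavoidable if and only if $\mathcal H$ shatters an infinite $2^t$-tree. Every vanishing rate is unavoidable if and only if $\mathcal H$ shatters infinite trees of every lookahead (Corollary 3.3).

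4. **Unlabeled data and noise.** With $n^\gamma$ unlabeled examples the exponent becomes $\gamma/\lambda(\mathcal H)$, as long as this is below $1$. The same formula holds in agnostic learning below $1/2$ (Theorem 3.4). With a known marginal, no exponent strictly between $0$ and $1$ remains (Theorem 3.5).

5. **Every exponent occurs.** The translates of the sign of $\sin(\exp(\ln^\beta(1/|x|)))$ have exponent exactly $1/\beta$. For $\sin(1/|x|)$ the rate is $e^{\Theta(\sqrt{\ln n})}/n$ (Theorem 3.6).

### 1.2 Benefits of the New Characterization

- **Power laws from the class alone.** Power laws are usually derived from tail, margin or smoothness conditions on the distribution. Here the distribution is only assumed to be realizable, and the exponent is an invariant of the class.

- **Guarantees for arbitrarily slow classes.** Theorem 1.1 offers no rate for a class in its third case. If $\lambda(\mathcal H)<\beta$, our learner reaches error $n^{-1/\beta}$ infinitely often on every realizable distribution. So whenever its curve follows a power law, the exponent is at least $1/\beta$. The good sample sizes depend on the distribution. By Theorem 1.1, no guarantee at all sample sizes is possible for these classes.

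- **A role for unlabeled data.** Bousquet et al. (2022) asked how their negative result on unlabeled data can be reconciled with its apparent usefulness. Our results give one answer. For *every* class with an exponent in $(0,1)$, the power law is caused by a shortage of unlabeled examples. Given enough of them, $\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ labels suffice for error $\varepsilon$, along a sequence $\varepsilon\to0$.

### 1.3 Related Works

**Universal Learning.** Schuurmans (1997) and Antos and Lugosi (1998) studied fixed-distribution lower bounds for particular classes. The closest works to ours are Bousquet et al. (2021, 2022). From the first we take ordinal game values, their use in Littlestone's (1988) prediction rule, and lower bounds along a random branch. From the second we take the idea of spreading one marginal over a whole tree, and the nested construction of trees in parameter space. Hanneke and Moran (2026) classified the agnostic universal rates. Their classification also has a single arbitrarily slow case, which Theorem 3.4 subdivides.

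**Slow Rates and Scaling Laws.** The slow-rate theorem cited above uses an infinite set whose finite subsets are all shattered. This is the limiting case of our trees. Hutter (2021) computed the power laws of a memorizing learner under Zipf distributions. Our hard distributions for power laws are Zipf distributions along a branch of a tree.

**Lookahead.** Seeing instances before their labels is the subject of transductive online learning (Ben-David, Kushilevitz and Mansour, 1997; Hanneke, Moran and Shafer, 2023; Hanneke and Wang, 2026) and of learning with delayed feedback (Joulani, György and Szepesvári, 2013). These works bound mistakes or regret in online games. We know of no earlier result that relates the growth of the lookahead to statistical rates.

**Unlabeled Data.** Learning with a known marginal goes back to Benedek and Itai (1991). Göpfert et al. (2019) study settings in which unlabeled data improves minimax rates. Our agnostic bound follows Hopkins et al. (2022) in building a cover from unlabeled data. To keep that cover small, we use a minimax and majority-vote argument in the style of Moran and Yehudayoff (2016).

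## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, and $\log$ has base $2$.

### 2.1 Traditional Learning Theory

As in Bousquet et al. (2021), the domain $\mathcal X$ is a Polish space, and $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h:\Theta\times\mathcal X\to\{0,1\}$. Learners are universally measurable. They may be randomized and may output functions outside $\mathcal H$.

**Definition 2.1.** The *loss* of $g$ under a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$ is $L_{\mathcal D}(g)=\Pr_{(x,y)\sim\mathcal D}[g(x)\ne y]$. The distribution is *realizable* if $\inf_{h\in\mathcal H}L_{\mathcal D}(h)=0$. For a given learner and distribution, $\mathrm{err}(n)$ is the expected loss after $n$ i.i.d. labeled examples.

A finite set of labeled examples is *consistent* if some $h\in\mathcal H$ agrees with it. A finite sample from a realizable distribution is almost surely consistent.

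### 2.2 Lookahead Trees

A *lookahead function* is a nondecreasing $f:[1,\infty)\to[1,\infty)$ with $f(t)\ge t$.

**Definition 2.2.** An *infinite $f$-tree* consists of a starting level $t_0\in\mathbb N$ and a point $x_s(\mathbf y)\in\mathcal X$ for each level $s\ge t_0$ and each binary sequence $\mathbf y=(y_s)_{s\ge t_0}$, called a *branch*. For all integers $t_0\le t\le s\le f(t)$, we require that
$$x_s(\mathbf y)\ \text{ depends only on }\ \mathbf y_{<t}=(y_{t_0},\dots,y_{t-1}).$$
The class $\mathcal H$ *shatters* the tree if $\{(x_s(\mathbf y),y_s):t_0\le s\le t\}$ is consistent for every $\mathbf y$ and $t$.

The choice $f(t)=t$ gives Littlestone trees. Rounding $t$ up to a multiple of $d$ gives the $d$-VCL trees of Bousquet et al. (2022). Rounding it up to a triangular number gives strong VCL trees. In each of these, $f(t)=t$ infinitely often, so the whole remainder of the tree may depend on the labels just chosen. Lookahead that persists is what keeps a learning problem hard at every scale.

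**Claim 2.3.** *Suppose $\mathcal H$ shatters an infinite $f$-tree. Let $g$ be a lookahead function and let $\sigma:\mathbb N\to\mathbb N$ be strictly increasing. If $\sigma(s)\le f(\sigma(t))$ whenever $t$ is large and $t\le s\le g(t)$, then $\mathcal H$ shatters an infinite $g$-tree.*

*Proof.* For all large $s$, use level $\sigma(s)$ of the given tree as level $s$ of the new one. Fix the labels of all other levels to $0$. ∎

Taking $\sigma(s)=s$ shows that we may always increase the starting level. We may also replace $f$ by any lookahead function that is eventually smaller.

**Definition 2.4.** The *lookahead exponent* $\lambda(\mathcal H)$ is the supremum of the $\beta\ge1$ such that $\mathcal H$ shatters an infinite $t^\beta$-tree. If there is no such $\beta$, then $\lambda(\mathcal H)=0$.

### 2.3 Learning Rates

**Definition 2.5.** A rate $R$ is *unavoidable* for $\mathcal H$ if every learner has a realizable distribution with $\mathrm{err}(n)\ge R(n)$ for all sufficiently large $n$. Otherwise $R$ is *avoidable*. In the *agnostic* version all distributions are allowed, and $\mathrm{err}(n)$ is replaced by $\mathrm{err}(n)-\inf_{h\in\mathcal H}L_{\mathcal D}(h)$.

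**Definition 2.6.** A lookahead function $f$ is *regular* if it is continuous and $\ln f(t)/\ln t$ is eventually nondecreasing. It is *fast* if, in addition, $f(t^2)\ge f(t)^{2+c}$ for some $c>0$ and all large $t$.

The powers $t^\beta$ with $\beta\ge1$ are regular. The function $2^t$ and its iterates are fast. A regular $f$ is invertible at large arguments, and for large $t$ and all $A\ge1$ it satisfies
$$f(At)\ge Af(t),\qquad f(t^A)\ge f(t)^A.\tag{1}$$

## 3 Technical Overview

**Theorem 3.1.** *Let $\mathcal H$ be a class and let $f$ be regular.*

1. *If $\mathcal H$ shatters an infinite $f$-tree, then every learner has a realizable distribution with*
$$\mathrm{err}(n)\ge\frac1{1100\,f^{-1}(n)}\qquad\text{for all sufficiently large }n.$$
2. *Otherwise, there is a learner such that for every realizable distribution and every $a<1$,*
$$\sup_{n'\ge n}\mathrm{err}(n')<\frac1{f^{-1}(n)^{a}}\qquad\text{for infinitely many }n.$$

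To put this in PAC language, let $N(\varepsilon)$ be the sample size from which the expected loss stays at most $\varepsilon$. In the first case, $N(\varepsilon)\ge f(1/(1100\varepsilon))$ for all small $\varepsilon$. In the second, $N(\varepsilon)\le f(\varepsilon^{-1-o(1)})$ along a sequence $\varepsilon\to0$.

*Proof idea.* For the lower bound, we place a distribution on a random branch. The location of a deep point can reveal the labels of earlier points. Lookahead limits this leak, since points up to level $f(t)$ reveal nothing about the labels from level $t$ on.

For the upper bound, we assign an ordinal to each state of a game in which the tree is built. A state includes the points that have been placed but not yet labeled, and each state defines a predictor. Our learner tries all ways of filling the unlabeled positions from its sample. It needs many examples to fill them, but few labels to choose among the resulting predictors. Whenever all these predictors are poor, a certain ordinal decreases with high probability. This cannot happen at every stage. ∎

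**Corollary 3.2.** *For every class, $\inf\{\alpha>0:n^{-\alpha}\text{ is unavoidable}\}=1/\lambda(\mathcal H)$. Here $1/\infty=0$ and $1/0=\inf\varnothing=\infty$.*

For slower rates, the slack in Theorem 3.1 disappears.

**Corollary 3.3.** *For fast $f$, the following are equivalent:*

1. *$\mathcal H$ shatters an infinite $f$-tree.*
2. *The rate $f^{-1}(n)^{-a}$ is unavoidable for some $a>0$.*
3. *The rate $f^{-1}(n)^{-a}$ is unavoidable for every $a>0$.*

*Moreover, every $R(n)\to0$ is unavoidable if and only if $\mathcal H$ shatters an infinite $f$-tree for every lookahead function $f$.*

Because our learner uses most of its examples without their labels, the trees also determine the trade-off between the two kinds of data.

**Theorem 3.4.** *Let $\gamma\ge1$, and give the learner $\lfloor n^\gamma\rfloor$ unlabeled examples in addition to its $n$ labeled ones. Let $0<\alpha<1$ in the realizable setting, or $0<\alpha<1/2$ in the agnostic setting. Then $n^{-\alpha}$ is unavoidable if $\alpha\lambda(\mathcal H)>\gamma$, and avoidable if $\alpha\lambda(\mathcal H)<\gamma$. For $\gamma=1$, the same holds without unlabeled examples.*

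**Theorem 3.5.** *Suppose the learner knows the marginal distribution on $\mathcal X$.*

1. *If $\mathcal H$ shatters an infinite $2^t$-tree, there is a marginal $\mu$ such that every learner has a realizable distribution with marginal $\mu$ and $\mathrm{err}(n)\ge2^{-2\sqrt{\log n}}$ for all large $n$.*
2. *Otherwise, some learner has $\mathrm{err}(n)\le2^{O(\sqrt{\log n})}/n$ infinitely often on every realizable distribution. If $\lambda(\mathcal H)<\infty$, the bound improves to $(\log n)^{O(1)}/n$.*

Finally, we compute the exponent for a concrete family. For $\beta\ge1$, let $\varphi(r)=\exp(\ln^\beta(1/r))$ on $(0,1]$. The *chirp class* $\mathcal C_\beta$ on $\mathcal X=[0,1]$ consists of the functions
$$h_\theta(x)=\mathbf 1\big[x\ne\theta\ \text{ and }\ \sin\varphi(|x-\theta|)>0\big],\qquad\theta\in[0,1].$$

**Theorem 3.6.** *We have $\lambda(\mathcal C_\beta)=\beta$. For $\mathcal C_1$, the rate $e^{c\sqrt{\ln n}}/n$ is unavoidable when $c=1/3$ and avoidable when $c$ is a large enough constant.*

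All these classes fall into the third case of Theorem 1.1.

## 4 Proof of the Characterization

### 4.1 Upper Bound

Throughout this subsection, $f$ is any lookahead function for which $\mathcal H$ shatters no infinite $f$-tree. When $f(t)$ is used as an index, it is rounded down. We set $f(0)=0$.

A *state at time $t\ge0$* is a pair $(S,B)$. Here $S$ is a finite set of labeled examples, and $B=(x_{t+1},\dots,x_{f(t)})$ is a possibly empty tuple of points. A *move* from a state $(S,B)$ at time $t-1$ extends $B$ to a tuple $(x_t,\dots,x_{f(t)})$. The two *children* of the move are the following states at time $t$:
$$\big(S\cup\{(x_t,y)\},\ (x_{t+1},\dots,x_{f(t)})\big),\qquad y\in\{0,1\}.$$

Let $W^0$ be the set of states, at all times, in which $S$ is consistent. For an ordinal $\xi>0$, let $W^\xi$ be the set of states that have, for each $\zeta<\xi$, a move with both children in $W^\zeta$. These sets decrease with $\xi$. At a limit ordinal, $W^\xi$ is the intersection of the earlier sets.

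For some $\xi$ we have $W^\xi=W^{\xi+1}$. If this set were nonempty, we could start in it and keep choosing moves whose children both remain in it. These moves would form a shattered infinite $f$-tree. Hence the set is empty.

We can therefore define the *value* $V_t(S,B)$ of a state at time $t$ as the largest $\xi$ such that the state lies in $W^\xi$. The value is $-1$ if $S$ is inconsistent. Values have two properties:

- **(V1)** If $S\subseteq S'$, then $V_t(S,B)\ge V_t(S',B)$.
- **(V2)** If both children of some move have value at least $\xi\ge0$, then their parent has value greater than $\xi$.

The first follows by induction on the ordinal, and the second from the definition of $W^{\xi+1}$.

**Remark 4.1 (Measurability).** We argue as in Bousquet et al. (2021, Appendix B). Consider the finite-depth trees of moves, from all starting states, whose leaves lie in $W^0$. They form an analytic set on which proper extension is well-founded. An analytic well-founded relation has countable rank (Kechris, 1995, Theorem 31.1). By induction, a tree whose leaves all lie in $W^\xi$ has rank at least $\xi$. So one countable ordinal bounds all values. Each $W^\xi$ with $\xi$ countable is analytic, again by induction. Comparisons of values are therefore universally measurable.

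Each state at time $t$ defines a predictor that chooses the label of larger value:
$$g_{t,S,B}(x)=\mathbf 1\big[V_t(S\cup\{(x,1)\},B)>V_t(S\cup\{(x,0)\},B)\big].$$
The next claim is the combinatorial core of all our upper bounds.

**Claim 4.2.** *Let $U_1,U_2,\dots$ be nonempty finite lists of points, and let $S_0\subseteq S_1\subseteq\cdots$ be finite consistent sets. Put*
$$\mathcal B_t=U_{t+1}\times\dots\times U_{f(t)},$$
*where an empty product contains just the empty tuple. Let $B_t\in\mathcal B_t$ maximize $V_t(S_t,\cdot)$. Then for infinitely many $t$, the predictor $g_{t,S_{t-1},B_t}$ is correct on every $(x,y)\in S_t$ with $x\in U_t$.*

*Proof.* Let $\rho_t=V_t(S_t,B_t)\ge0$. Suppose the predictor errs on such an $(x,y)$. By its definition and (V1),
$$V_t(S_{t-1}\cup\{(x,1-y)\},B_t)\ \ge\ V_t(S_{t-1}\cup\{(x,y)\},B_t)\ \ge\ \rho_t.$$
Index the tuple $(x,B_t)$ by $t,\dots,f(t)$, and let $B'$ be its restriction to the indices at most $f(t-1)$. Then $B'\in\mathcal B_{t-1}$, and $(x,B_t)$ is a move from $(S_{t-1},B')$ whose children are the two states above. By (V2),
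$$\rho_{t-1}\ge V_{t-1}(S_{t-1},B')>\rho_t.$$
There is no infinite decreasing sequence of ordinals, so this cannot happen for all large $t$. ∎

We also use a standard selection bound.

**Claim 4.3.** *Let $G$ be a finite set of predictors, and let $\hat g\in G$ have the fewest errors on $k$ fresh examples. Then*
$$\mathbb E L_{\mathcal D}(\hat g)\le2\min_{g\in G}L_{\mathcal D}(g)+\frac{2\ln|G|}{k}.$$

*Proof.* Let $Z_g$ be the number of errors of $g$. Then $\mathbb E\,2^{-Z_g}\le e^{-kL_{\mathcal D}(g)/2}$. By Jensen's inequality,
$$\mathbb E\max_g\big(kL_{\mathcal D}(g)/2-Z_g\ln2\big)\le\ln|G|.$$
Now use $\mathbb EZ_{\hat g}\le k\min_gL_{\mathcal D}(g)$. ∎

**Lemma 4.4.** *Let $u_1\le u_2\le\cdots$ be integers with $u_t\ge t+2$, and let $M_t=f(t)\ln u_{f(t)}$. There are procedures $A_1,A_2,\dots$ with the following properties.*

- *$A_t$ uses $O(M_t^4u_t)$ labeled examples and $O(M_t^4u_{f(t)})$ unlabeled examples.*
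- *For every realizable $\mathcal D$, the output of $A_t$ has expected loss at most $5/u_t$ for infinitely many $t$.*

*Proof.* Put $a_t=2tu_t$, $b_t=\lceil32M_tu_t\rceil$ and $r_t=\lceil t^2\ln u_t\rceil$.

> **Procedure $A_t$.**
>
> 1. Repeat the following $r_t$ times, independently. Draw a sample $S$ of $b_1+\dots+b_{t-1}$ labeled examples. For each $t<s\le f(t)$, draw a list $U_s$ of $a_s$ unlabeled examples. Add $g_{t,S,B}$ to the candidates for every $B\in U_{t+1}\times\dots\times U_{f(t)}$.
> 2. Output a candidate with the fewest errors on $b_t$ fresh labeled examples.

We have $M_t\ge f(t)\ge t$ and $r_t\le2M_t^2$, which gives the sample bounds. Since $a_s\le u_s^3$, one repetition adds at most $e^{3M_t}$ candidates.

Fix a realizable $\mathcal D$. Let $q_t$ be the probability that one repetition produces a candidate of loss at most $1/u_t$. We show that $\sum_tq_t=\infty$ by coupling all the stages.

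Draw independent samples $T_t\sim\mathcal D^{b_t}$ for $t\in\mathbb N$. Independently of these, choose for each $t$ a uniformly random set $J_t$ of $a_t$ positions in $T_t$. Let $U_t$ be the list of points at those positions, and let $S_t=T_1\cup\dots\cup T_t$. Define $\mathcal B_t$ and $B_t$ as in Claim 4.2, breaking ties by position. The family
$$G_t=\{g_{t,S_{t-1},B}:B\in\mathcal B_t\}$$
is distributed as the candidates from one repetition of $A_t$. Write $g_t^*=g_{t,S_{t-1},B_t}$. We make two observations.

First, $G_t$ is independent of $T_t$. By the Chernoff and union bounds, every member of $G_t$ with loss above $1/u_t$ errs on at least a $1/(2u_t)$ fraction of $T_t$, except with probability
$$e^{3M_t}e^{-b_t/(8u_t)}\le e^{-t}.$$

Second, $g_t^*$ is determined by $T_1,\dots,T_t$ and the lists $U_s$ with $s>t$. So $J_t$ is independent of the pair $(g_t^*,T_t)$. If $g_t^*$ errs on at least a $1/(2u_t)$ fraction of $T_t$, then $J_t$ misses all these errors with probability at most
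$$(1-1/(2u_t))^{a_t}\le e^{-t}.$$

Thus, with probability at most $2e^{-t}$, the predictor $g_t^*$ has loss above $1/u_t$ and is correct at all positions in $J_t$. By the Borel–Cantelli lemma, this almost surely happens only finitely often. By Claim 4.2, almost surely $g_t^*$ is correct at all positions in $J_t$ infinitely often.

So almost surely, infinitely many of the families $G_t$ contain a predictor of loss at most $1/u_t$. By Borel–Cantelli again, $\sum_tq_t=\infty$. In particular, $q_t\ge t^{-2}$ for infinitely many $t$.

For such $t$, all $r_t$ repetitions fail with probability at most $1/u_t$. The best candidate therefore has expected loss at most $2/u_t$. There are at most $e^{5M_t}$ candidates, so Claim 4.3 bounds the expected loss of the output by $4/u_t+10M_t/b_t\le5/u_t$. ∎

**Merging procedures.** Any family of procedures $(A_{K,t})_{K,t\in\mathbb N}$ can be merged into one learner. At sample size $n$, run every $A_{K,t}$ with $K,t\le n$ that fits into the first $\lfloor n/2\rfloor$ examples. Erase labels when a procedure needs unlabeled data. Then select among the outputs using the remaining examples. By Claim 4.3, every procedure that is run satisfies
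$$\mathrm{err}(n)\le2\,\mathbb EL_{\mathcal D}(A_{K,t})+\frac{8\ln n}{n}.\tag{2}$$
A learner that knows the marginal can draw the unlabeled examples itself, so only the labeled ones have to fit.

*Proof of Theorem 3.1, part 2.* Let $A_{K,t}$ be the procedure of Lemma 4.4 for $u_t=t^K+2$, and merge these procedures. For fixed $K$, the procedure $A_{K,t}$ uses $o(f(t)^{K+5})$ examples in total.

Put $n_t=\lceil f(t)^{K+5}\rceil$. By Lemma 4.4 and (2), for infinitely many $t$,
$$\sup_{n\ge n_t}\mathrm{err}(n)=O(t^{-K}).$$
By (1), $f^{-1}(n_t)\le t^{K+6}$ for large $t$. So the bound is $O\big(f^{-1}(n_t)^{-K/(K+6)}\big)$. Given $a<1$, take $K$ with $K/(K+6)>a$. ∎

### 4.2 Lower Bound

Fix a shattered infinite $f$-tree. Let $(p_s)_{s\in\mathbb N}$ be a positive, eventually nonincreasing probability vector, and let $\tau(t)=\sum_{s\ge t}p_s$.

For each branch $\mathbf y$, define $\mathcal D_{\mathbf y}$ as follows. Draw a level $s$ according to $p$, replace it by $t_0$ if $s<t_0$, and output $(x_s(\mathbf y),y_s)$. A hypothesis that agrees with the branch up to level $t$ has loss at most $\tau(t+1)$. So $\mathcal D_{\mathbf y}$ is realizable.

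**Lemma 4.5.** *Consider a learner with $n$ labeled and $m=m(n)\ge0$ unlabeled examples. Suppose that integers $t=t(n)\to\infty$ satisfy, for all large $n$,*
$$\text{(a) }\ (n+m)\sum_{s>f(t)}p_s\le\tfrac18,\qquad\text{(b) }\ np_t\le\tfrac1{16},\qquad\text{(c) }\ \tau(t)\ge32\,p_t\ln n.$$
*Then, for a uniformly random branch $\mathbf y$, almost surely the learning curve on $\mathcal D_{\mathbf y}$ satisfies $\mathrm{err}(n)\ge\tau(t(n))/16$ for all large $n$.*

*Proof.* Fix a large $n$. Let $\omega$ consist of the $n+m$ sampled levels and the learner's randomness. It is independent of $\mathbf y$. Let $I$ be the set of levels $s\ge t$ that do not occur in the labeled sample, and let $w=\sum_{s\in I}p_s$.

Call $\omega$ *typical* if all sampled levels are at most $f(t)$ and $w\ge\tau(t)/2$. By (b),
$$\mathbb E[\tau(t)-w]\le\sum_{s\ge t}np_s^2\le\tau(t)/16.$$
By Markov's inequality and (a), $\omega$ is typical with probability at least $3/4$.

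Fix a typical $\omega$, and fix the bits $y_s$ for all $s\notin I$. The sampled points depend only on $\mathbf y_{<t}$, and the sampled labels are among the fixed bits. So the learner's output $\hat h$ is now fixed.

Reveal the bits $y_s$ for $s\in I$ in increasing order. The point $x_s(\mathbf y)$ is known before $y_s$ is revealed. Hence the indicators $e_s=\mathbf 1[\hat h(x_s(\mathbf y))\ne y_s]$ for $s\in I$ are independent fair bits. Since $\sum_{s\in I}p_s^2\le p_tw$, Hoeffding's inequality and (c) give
$$\Pr\Big[\sum_{s\in I}p_se_s<w/4\Big]\le e^{-w/(8p_t)}\le n^{-2}.$$

Let $F_n$ be the event that $\omega$ is typical and the loss is below $\tau(t)/8$. We have shown that $\Pr[F_n]\le n^{-2}$. By Markov's inequality, the branches with $\Pr[F_n\mid\mathbf y]>1/4$ have measure at most $4/n^2$. By Borel–Cantelli, almost every branch has $\Pr[F_n\mid\mathbf y]\le1/4$ for all large $n$. For such $\mathbf y$ and $n$, the loss is at least $\tau(t)/8$ with probability at least $1/2$. ∎

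*Proof of Theorem 3.1, part 1.* Define $p$ by drawing $k\in\mathbb N$ with probability $1/(k(k+1))$, and then drawing $s$ uniformly from $\{1,\dots,\lfloor f(k)\rfloor\}$. This vector is positive and nonincreasing. Write $\kappa(x)=\lceil f^{-1}(x)\rceil$. Since $\Pr[k\ge j]=1/j$, for large $t$ we have
$$\sum_{s>f(t)}p_s\le\frac1{t+1},\qquad p_t\le\frac1{t\,\kappa(t)},\qquad\tau(t)\ge\frac1{2\kappa(2t)}.$$
Take $m=0$ and $t=16n$. Then (a) and (b) hold. By (1), $\kappa(2t)\le2\kappa(t)$, so $\tau(t)/p_t\ge4n$ and (c) holds. By Lemma 4.5 and (1), there is a branch such that for all large $n$,
$$\mathrm{err}(n)\ge\frac1{32\,\kappa(32n)}\ge\frac1{32\,(32f^{-1}(n)+1)}\ge\frac1{1100\,f^{-1}(n)}.\qquad∎$$

### 4.3 Proofs of the Corollaries

*Proof of Corollary 3.2.* If $\lambda(\mathcal H)=0$, the class is learnable at an exponential rate, by Theorem 1.1 or because it is finite. So every power law is avoidable.

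Otherwise, apply Theorem 3.1 with $f(t)=t^\beta$. If $\mathcal H$ shatters an infinite $t^\beta$-tree, then $n^{-\alpha}$ is unavoidable for all $\alpha>1/\beta$. If it does not, then $n^{-\alpha}$ is avoidable for all $\alpha<1/\beta$. ∎

For fast $f$ and $A>0$, put $f_A(t)=\max\{t,f(t^A)\}$. Since $\ln f(t)/\ln t\to\infty$, we eventually have $f_A(t)=f(t^A)$. So $f_A$ is fast, and $f_A^{-1}(n)=f^{-1}(n)^{1/A}$ for large $n$.

**Claim 4.6.** *For fast $f$, whether $\mathcal H$ shatters an infinite $f_A$-tree does not depend on $A$.*

*Proof.* Each $f_A$ is fast, and lookahead can always be decreased. So it suffices to turn an $f$-tree into an $f_2$-tree. With $c$ as in Definition 2.6, choose $j$ such that $(2+c)^j\ge2^{j+1}$, and let $K=2^{j+1}$. For large $t$,
$$f(t^K)\ge f(t^2)^{(2+c)^j}\ge f(t^2)^K.$$
Now apply Claim 2.3 with $\sigma(s)=s^K$. ∎

*Proof of Corollary 3.3.* If $\mathcal H$ shatters an infinite $f$-tree, apply Claim 4.6 and part 1 of Theorem 3.1 to $f_A$ with $A>1/a$. If it does not, apply Claim 4.6 and part 2 to $f_A$ with $A<1/a$. This proves the equivalence.

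For the last statement, note that every lookahead function is eventually at most some fast function. Likewise, every $R(n)\to0$ is eventually at most $1/f^{-1}(n)$ for some fast $f$. ∎

## 5 Results for Unlabeled Data and Label Noise

### 5.1 Polynomially Many Unlabeled Examples

We first show that a small family containing a good predictor can be built without any labels.

**Lemma 5.1.** *Suppose $\mathcal H$ shatters no infinite $t^\beta$-tree, and let $K>\beta+3$ be an integer. For each large $t$, one can use $t^{\beta(K+4)}$ unlabeled examples to build a family of at most $\exp(t^{\beta+3})$ predictors with the following property. For every realizable $\mathcal D$ and infinitely many $t$, with probability at least $1-e^{-t}$ the family contains a predictor of loss at most $t^{\beta+3-K}$.*

*Proof.* Use the notation of Section 4.1 with $f(t)=t^\beta$. Let $T_s\sim\mathcal D^{s^K}$ be independent samples, and let $U_s$ be the list of all points of $T_s$. Then $\ln|\mathcal B_t|\le\Lambda_t$, where $\Lambda_t=Kf(t)\ln f(t)$. Put
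$$k_t=\lceil18K\ln t\rceil+1,\qquad z_t=\lceil3\Lambda_t\rceil+1.$$

Let $\mathcal F_t$ consist of all majority votes of $k_t$ predictors $g_{t,S,B^1},\dots,g_{t,S,B^{k_t}}$. Here each $B^i$ lies in $\mathcal B_t$, and $S$ is any set of at most $tz_t$ points from $U_1,\dots,U_{t-1}$ with arbitrary labels. This family depends on no labels and is independent of $T_t$. For large $t$,
$$\ln|\mathcal F_t|\le tz_t\ln(2t^{K+1}+1)+k_t\Lambda_t\le t^{\beta+2}.$$

We claim that almost surely, for infinitely many $t$, some member of $\mathcal F_t$ is correct on all of $T_t$. Starting from $S_0=\varnothing$, we build sets $S_t\subseteq T_1\cup\dots\cup T_t$ with $|S_t|\le tz_t$. Given $S_{t-1}$, the minimax theorem for finite games gives one of two cases.

- *Some distribution on $\mathcal B_t$ makes $g_{t,S_{t-1},B}$ err with probability at most $1/3$ on each example of $T_t$.* Take $k_t$ independent draws from it. At least half of them err on a given example with probability at most $e^{-k_t/18}<t^{-K}$. So some member of $\mathcal F_t$ is correct on all of $T_t$. Set $S_t=S_{t-1}$.

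- *Some distribution on $T_t$ gives every $g_{t,S_{t-1},B}$ with $B\in\mathcal B_t$ an error above $1/3$.* Take $z_t$ independent draws from it. Since $|\mathcal B_t|(2/3)^{z_t}<1$, some outcome contains an error of each of these predictors. Add that outcome to $S_{t-1}$ to form $S_t$.

In the second case, $g_{t,S_{t-1},B_t}$ errs on an example of $S_t$ whose point lies in $U_t$, whichever tuple $B_t$ is. By Claim 4.2, the first case occurs infinitely often. This proves the claim.

The probability that some member of $\mathcal F_t$ with loss above $t^{\beta+3-K}$ is correct on $T_t$ is at most $\exp(t^{\beta+2}-t^{\beta+3})$. This is summable. So almost surely, infinitely many $\mathcal F_t$ contain a predictor of loss at most $t^{\beta+3-K}$.

By Borel–Cantelli, for infinitely many $t$ the family $\mathcal F_t$ contains such a predictor with probability at least $t^{-2}$. Take the union of $t^3$ independent copies of $\mathcal F_t$. This uses at most $t^3f(t)^{K+1}\le t^{\beta(K+4)}$ unlabeled examples. ∎

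For the agnostic setting, we need the following special case of a published theorem.

**Theorem 5.2** (van Handel, 2013, Theorem 1.3). *Suppose a countable family of Borel functions $\mathcal X\to\{0,1\}$ is not totally bounded in $L^1(\mu)$ for some probability measure $\mu$. Then it contains a sequence $(h_j)$ such that for every $J\subseteq\mathbb N$, some point $x$ satisfies $\{j:h_j(x)=1\}=J$.*

**Claim 5.3.** *If $\lambda(\mathcal H)<\infty$, then for every distribution $\mathcal D$ there is a realizable $\mathcal D^*$ with the same marginal such that, for all $g$,*
$$L_{\mathcal D}(g)-\inf_{h\in\mathcal H}L_{\mathcal D}(h)\le L_{\mathcal D^*}(g).$$

*Proof.* Let $\mu$ be the marginal of $\mathcal D$. Suppose $\mathcal H$ is not totally bounded in $L^1(\mu)$. Then neither is some countable subfamily, so Theorem 5.2 gives a sequence $(h_j)$. Enumerate the finite subsets of $\mathbb N$ as $Q_1,Q_2,\dots$, and choose points $x_s$ with $h_j(x_s)=\mathbf 1[s\in Q_j]$ for all $j$. Every finite set of these points is shattered. Using them on all branches gives a shattered tree of every lookahead, a contradiction.

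So a loss-minimizing sequence in $\mathcal H$ has a subsequence that converges in $L^1(\mu)$ to some $h^*:\mathcal X\to\{0,1\}$. Let $\mathcal D^*$ be the law of $(x,h^*(x))$ for $x\sim\mu$. It is realizable, and $L_{\mathcal D}(h^*)=\inf_hL_{\mathcal D}(h)$. The triangle inequality completes the proof. ∎

*Proof of Theorem 3.4.* **Upper bound.** Suppose $\alpha\lambda(\mathcal H)<\gamma$. Choose $\beta\ge1$ with $\lambda(\mathcal H)<\beta<\gamma/\alpha$. Choose $\alpha'\in(\alpha,\gamma/\beta)$, with $\alpha'<1$ in the realizable setting and $\alpha'<1/2$ in the agnostic setting. Take $K$ so large that
$$\alpha'\beta(K+4)/K<\gamma\qquad\text{and}\qquad\alpha'\big(1-(\beta+3)/K\big)>\alpha.$$

At sample size $n$, let $t=\lfloor n^{\alpha'/K}\rfloor$. Every large integer $t$ arises in this way. The learner builds the family of Lemma 5.1, which takes $o(n^\gamma)$ unlabeled examples. If $\gamma=1$, it can take them from the first half of its labeled sample. It then outputs a member with the fewest errors on the second half.

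Consider a $t$ for which the conclusion of Lemma 5.1 holds. In the realizable setting, $n\ge t^K$, so Claim 4.3 gives expected loss $O(t^{\beta+3-K})$.

In the agnostic setting, apply Lemma 5.1 to the distribution $\mathcal D^*$ of Claim 5.3. By Hoeffding's inequality and a union bound, the selection step adds $O(\sqrt{t^{\beta+3}/n})$ to the expected loss. Since $n\ge t^{2K}$, the expected excess loss is again $O(t^{\beta+3-K})$. In both settings this is $o(n^{-\alpha})$.

**Lower bound.** It suffices to treat the realizable setting. Suppose $\alpha\lambda(\mathcal H)>\gamma$. Choose $\beta$ with $\gamma/\alpha<\beta<\lambda(\mathcal H)$, and put $\alpha_0=\gamma/\beta<\alpha$ and $c=\alpha_0/(1-\alpha_0)$.

On a shattered $t^\beta$-tree, use the Zipf weights given by $\tau(t)=t^{-c}$. They satisfy $p_t\le ct^{-c-1}$. With $t=\lceil Cn^{1-\alpha_0}\rceil$,
$$\sum_{s>t^\beta}p_s\le C^{-\beta c}n^{-\gamma},\qquad np_t\le cC^{-c-1},\qquad\tau(t)/p_t\ge t/c.$$
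For a large constant $C$, Lemma 4.5 gives $\mathrm{err}(n)=\Omega(n^{-\alpha_0})$ for all large $n$. ∎

On these hard distributions, memorizing the sample has expected loss at most $t/n+\tau(t)=O(n^{-\alpha_0})$. So on a random branch, the best possible learning curve is a power law up to constant factors.

### 5.2 A Known Marginal

*Proof of Theorem 3.5, part 1.* By Claim 4.6, $\mathcal H$ shatters an infinite $2^{t^2}$-tree. Take its starting level $t_0\ge2$. Let $Z_s$ be the set of values of $x_s(\mathbf y)$ over all branches. The point $x_s(\mathbf y)$ depends on at most $\sqrt{\log s}$ bits, so $|Z_s|\le2^{\sqrt{\log s}}$.

Define $\mu$ by drawing a level $s\ge t_0$ with probability proportional to $1/(s\ln^2s)$, and then drawing a uniform point of $Z_s$.

For each branch $\mathbf y$, take hypotheses that agree with longer and longer prefixes of it. A subsequence converges pointwise on the countable set $\bigcup_sZ_s$. Labeling $\mu$ by the limit gives a realizable distribution in which $x_s(\mathbf y)$ has label $y_s$.

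Fix the $n$ sample points and the learner's randomness. These are independent of a uniformly random branch $\mathbf y$. As the labels vary, the learner has at most $2^n$ possible outputs. For each fixed output, the errors on the examples $(x_s(\mathbf y),y_s)$ with $16n<s\le32n$ are independent fair bits. By Hoeffding's inequality and a union bound, all possible outputs make at least $4n$ such errors, except with probability $2^ne^{-2n}\le e^{-n}$.

Apply Markov's inequality and Borel–Cantelli as in Lemma 4.5. For almost every $\mathbf y$ and all large $n$, the actual output makes at least $4n$ such errors with probability at least $1/2$. Therefore
$$\mathrm{err}(n)=\Omega\!\left(\frac{2^{-\sqrt{\log(32n)}}}{\ln^2n}\right),$$
which eventually exceeds $2^{-2\sqrt{\log n}}$. ∎

*Proof of Theorem 3.5, part 2.* Apply Lemma 4.4 with $f(t)=2^t$ and $u_t=2^{t^2}+2$. Then $M_t=O(8^t)$, so $A_t$ uses $O(2^{t^2+12t})$ labels. At $n=2^{t^2+13t}$, inequality (2) gives $\mathrm{err}(n)=O(2^{13t}/n)$ for infinitely many $t$. Here $t\le\sqrt{\log n}$.

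If $\lambda(\mathcal H)<\beta<\infty$ with $\beta\ge1$, use $f(t)=t^\beta$ and $u_t=2^t+1$ instead. Then $M_t=O(t^{2\beta})$. At $n=\lceil t^{9\beta}2^t\rceil$ we get $\mathrm{err}(n)=O(t^{9\beta}/n)$ for infinitely many $t$. Here $t\le\log n$. ∎

## 6 Results for Specific Classes

### 6.1 Chirps

Fix $\beta\ge1$. Writing $\ell=\ln(1/r)$, the frequency of the chirp at distance $r$ from its center is
$$\nu(r)=|\varphi'(r)|=\beta\ell^{\beta-1}e^{\ell^\beta+\ell}.$$
It decreases in $r$ and tends to infinity as $r\to0$.

**Lemma 6.1.** *Let $f(t)=5t/4$ if $\beta=1$, and let $f(t)=t^{\beta'}$ with $1\le\beta'<\beta$ otherwise. Then $\mathcal C_\beta$ shatters an infinite $f$-tree.*

*Proof.* Let $\delta_s=16^{-s}$. For large $s$, define $r_s$ by $\nu(r_s)=\pi/(2\delta_s)$, and put $\ell_s=\ln(1/r_s)$. If $t_0$ is large, then for all $t_0\le t\le s\le f(t)$,
$$\delta_{t-1}\le r_s^{4/3},\qquad\nu(r_s+r_s^{4/3})\ge\nu(r_s)/2.\tag{3}$$

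For the first inequality, note that $\ell_s^\beta+\ell_s\le s\ln16+1$. If $\beta>1$, this gives $\ell_s=o(t)$. If $\beta=1$, it gives $\frac43\ell_s\le\frac56t\ln16+1$. For the second inequality, $\ell$ changes by at most $r_s^{1/3}$, while the derivative of $\ln\nu$ with respect to $\ell$ is $O(\ell_s^{\beta-1})$.

We build nested closed intervals $I_s$ of length $\delta_s$, where $I_s$ depends only on $\mathbf y_{\le s}$. Start with $I_{t_0-1}=[0,\delta_{t_0-1}]$. Given $s\ge t_0$, let $t\ge t_0$ be the least integer with $f(t)\ge s$, and put
$$x_s=\max I_{t-1}+r_s.$$
This point depends only on $\mathbf y_{<t}$. It lies in $[0,1]$ when $t_0$ is large.

Let $\theta$ cross $I_{s-1}\subseteq I_{t-1}$. By (3), the phase $\varphi(x_s-\theta)$ moves monotonically at a speed between $\pi/(4\delta_s)$ and $\pi/(2\delta_s)$. It therefore covers a range of length at least $4\pi$. This range contains a positive and a negative half-period of the sine. Each corresponds to an open interval of parameters of length at least $2\delta_s$.

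So for either value of $y_s$, we can choose $I_s\subseteq I_{s-1}$ on which $h_\theta(x_s)=y_s$. The resulting tree is shattered. ∎

**Claim 6.2.** *Let $P\subseteq[0,1]$ have $w\ge1$ points, and let $0<r<1$. The parameters $\theta$ in an interval of length at most $\delta$ that satisfy $\operatorname{dist}(\theta,P)\ge r$ produce at most $7w(1+\delta\nu(r))$ labelings of $P$.*

*Proof.* For each $x\in P$, cut the interval at $x$ and at the zeros of $\sin\varphi(|x-\theta|)$ with $|x-\theta|\ge r$. This makes at most $3+\delta\nu(r)$ cuts per point. Within each cut point and each remaining subinterval, the admissible parameters give at most one labeling. ∎

**Lemma 6.3.** *Let $g(t)=6t$ if $\beta=1$, and let $g(t)=t^{\beta'}$ with $\beta'>\beta$ otherwise. Then $\mathcal C_\beta$ shatters no infinite $g$-tree.*

*Proof.* Suppose it shatters one, with a large starting level $t_0$. Choose a uniformly random branch $\mathbf y$. Put
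$$t_{k+1}=\lfloor g(t_k)/2\rfloor,\qquad P_k=\{x_s(\mathbf y):t_k\le s<2t_k\}.$$
Both $P_k$ and $P_{k+1}$ are determined by $\mathbf y_{<t_k}$. Given that prefix, the labels of $P_k$ are uniform. Its $t_k$ points are distinct, because they are shattered.

Let $\Delta$ be the least distance between two points of the fixed set $P_0$. Put
$$r_0=\min\{\Delta/2,\ 1/\nu(\Delta/2),\ 1/e\},\qquad r_{k+1}=1/\nu(r_k).$$
Say that $\theta$ *fits* $P_k$ if $h_\theta$ agrees with the branch on $P_k$. Claim 6.2 bounds the probabilities of the following events.

- $G$: some $\theta$ with $\operatorname{dist}(\theta,P_0)<r_0$ fits $P_0$. Such a $\theta$ is within $r_0$ of one point and at least $\Delta/2$ from the others. So $\Pr[G]\le42t_0^2\,2^{-t_0}$.

- $F_k$: some $\theta$ with $\operatorname{dist}(\theta,P_k)\ge r_k$ and $\operatorname{dist}(\theta,P_{k+1})<r_{k+1}$ fits $P_k$. These parameters lie in $t_{k+1}$ intervals of length $2/\nu(r_k)$. So $\Pr[F_k]\le21t_kt_{k+1}2^{-t_k}$.

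- $E_k$: some $\theta$ with $\operatorname{dist}(\theta,P_k)\ge r_k$ fits $P_k$. Here $\Pr[E_k]\le7t_k(1+\nu(r_k))2^{-t_k}$.

For large $t_0$, we have $\Pr[G]+\sum_k\Pr[F_k]<1/2$.

Let $\ell_k=\ln(1/r_k)$, so that $\ln\nu(r_k)=\ell_{k+1}$. If $\beta=1$, then $\ell_k=2^k\ell_0$ and $t_k=3^kt_0$. If $\beta>1$, then $\ell_{k+1}=O(\ell_k^\beta)$, so $\ln\ell_k=O(\beta^k)$, whereas $\ln t_k=\Omega((\beta')^k)$. In both cases $\ell_{k+1}=o(t_k)$. Hence $\Pr[E_K]<1/2$ for some $K$.

So some branch avoids $G$, $E_K$ and every $F_k$. Take a parameter $\theta$ that agrees with this branch on all levels below $2t_K$. Since $G$ fails, $\operatorname{dist}(\theta,P_0)\ge r_0$. Since each $F_k$ fails, induction gives $\operatorname{dist}(\theta,P_K)\ge r_K$. But then $E_K$ holds, a contradiction. ∎

*Proof of Theorem 3.6.* Lemmas 6.1 and 6.3 give $\lambda(\mathcal C_\beta)=\beta$. Now let $\beta=1$.

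For the lower bound, use the $5t/4$-tree with $\tau(t)=e^{-\ln^2t}$. For large $t$,
$$p_t\le\frac{2\ln t}{t}\,\tau(t),\qquad\sum_{s>5t/4}p_s\le t^{-0.44}\,\tau(t).$$
Let $t=t(n)$ be the least integer with $n\tau(t)\le t^{0.4}$. Then $\ln t\sim\sqrt{\ln n}$ and $\tau(t)\sim t^{0.4}/n$. The conditions of Lemma 4.5 hold with $m=0$. It gives $\mathrm{err}(n)\ge e^{\sqrt{\ln n}/3}/n$ for all large $n$.

For the upper bound, apply Lemma 4.4 with $f(t)=6t$ and $u_t=\lceil e^{\ln^2t}\rceil+t+2$. Both $M_t$ and $u_{6t}/u_t$ are polynomially bounded in $t$. So $A_t$ fits into half of a sample of size $n=t^Cu_t$, for a large integer constant $C$. By (2), $\mathrm{err}(n)=O(t^C/n)$ for infinitely many $t$. Finally, $\ln t\le\sqrt{\ln n}$. ∎

### 6.2 Logarithmic Rates

The rates in Corollary 3.3 also form a strict hierarchy. Write $\log^{(j)}$ for the $j$-fold logarithm.

**Proposition 6.4.** *For every $j\ge1$, there is a class on a countable domain for which $1/\log^{(j)}n$ is unavoidable and $1/\log^{(j+1)}n$ is avoidable.*

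*Proof.* Let $f$ and $g$ be the $j$-fold and $(j+1)$-fold iterates of $2^t$. The domain consists of the pairs $(u,i)$, where $u$ is a finite binary string and $i$ is an integer with $|u|<i\le f(|u|+1)$. For $\theta\in\{0,1\}^{\mathbb N}$, let $h_\theta(u,i)=1$ if and only if $u$ is a prefix of $\theta$ and $\theta_i=1$.

Put $x_s(\mathbf y)=(\mathbf y_{<t},s)$, where $t$ is the least positive integer with $f(t)\ge s$. This is a shattered $f$-tree. By Corollary 3.3, it remains to rule out a shattered $g$-tree.

Suppose two points $(u,i)$ and $(u',i')$ are shattered. Then $|u'|<i$, since otherwise the label $1$ on the second point would determine the label of the first. Hence $i'\le f(i)$. Also $i\ne i'$. Indeed, the labeling $(1,1)$ makes one string a prefix of the other. If $i=i'$, the label $1$ on the longer string would then force the label $1$ on the shorter.

Fix a branch of a shattered $g$-tree, and put $t_{k+1}=g(t_k)$. The points at levels $t_k,\dots,t_{k+1}$ are shattered. Their second coordinates are therefore distinct, and by induction they are at most $f^{\circ(k+1)}(i_0)$. Here $i_0$ is the second coordinate at level $t_0$. So
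$$t_{k+1}-t_k\le f^{\circ(k+1)}(i_0).$$
The left side is at least a tower of twos of height $(j+1)k$. The right side is at most a tower of height $jk+O(1)$. This is a contradiction for large $k$. ∎

## 7 Directions for Future Work

Corollary 3.2 determines the exponent, but it does not decide whether the critical rate $n^{-1/\lambda(\mathcal H)}$ is itself unavoidable. A criterion for this may need more information than the lookahead provides.

Our upper bound loses factors that are polynomial in $f(t)$ and in $\log n$. It therefore does not separate rates within a polylogarithmic factor of $1/n$. A sharper analysis of lookahead functions close to $t$ would connect the present results with the coefficients given by the VCL dimension.

Our learners compare ordinal values and search over many tuples. It would be useful to know for which classes a simple semi-supervised algorithm achieves the gains of Theorem 3.4.
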